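\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\sle}{\le_{\mathrm{sos}}}
\newcommand{\eps}{\epsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Near-Optimal Byzantine Gradient Descent in Polynomial Time\\ for Nonnegative Losses and Small Local Samples}
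\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner trains a $d$-dimensional model with the help of $m$ workers. Each worker holds $n$ data points, $N=nm$, and in every round an omniscient adversary controls $q$ workers. Su and Xu obtained the error $O(\sqrt{q/N}+\sqrt{d/N})$ for a strongly convex population risk with sub-exponential gradients and gradient increments, and asked for the optimal rate when $q\gg d$.

We adopt their assumptions, with bounded problem constants and $q/m$ below a constant. We add that the loss is nonnegative and has a sub-exponential value at the optimum. We give a polynomial-time gradient method that reaches, in $O(\log N)$ rounds, the error
\[
O\left(\frac{q}{m}\sqrt{\frac{\log(m/q)}{n}}+\sqrt{\frac dN}\right),
\]
provided that $n\ge m/q$ and $N\gtrsim (m/q)\,d^2\log^8N$. The local sample size need not grow with $d$. The rate is minimax optimal up to the factor $\sqrt{\log(m/q)}$, and statistical query lower bounds indicate that efficient learners cannot avoid this factor. For any fixed $\gamma>0$, local samples of size $(m/q)^\gamma$ suffice if there are $(d\log N)^{O(1/\gamma)}$ workers. If the nonnegative loss only has a bounded mean at the optimum, local samples of size $(m/q)^3$ suffice.

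The main observation is that the assumption on gradient increments, which was introduced to obtain uniform convergence, forces the gradient at the optimum to be sub-Gaussian on the event that the loss is moderate. Our aggregator exploits this through a single semidefinite program. The program compares the variation between workers with the variation within workers, and certifies that no $q$ workers account for much of the latter.
\end{abstract}

\section{Introduction}

When a model is trained on devices that the learner does not control, some devices may report whatever harms the learner most. Su and Xu \cite{SX} studied this problem in the regime typical of federated learning, where there are many workers and each holds far fewer data points than the model has parameters. Assuming $N\gtrsim d^2\log^8(Nd)$, they proved that gradient descent with the spectral filter of \cite{SCV} converges to the error
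\begin{equation}\label{eq:SX}
O\big(\sqrt{q/N}+\sqrt{d/N}\big).
\end{equation}
This is optimal for $q=O(d)$. In a large system, however, even a small fraction $\eps=q/m$ of faulty workers gives $q\gg d$. The optimal rate in that case is the first open problem listed in \cite{SX}.

The first term of \eqref{eq:SX} equals $\sqrt{\eps/n}$, while the known lower bound is $\eps/\sqrt n$ \cite{Yin}. Two obstacles separate them.
\begin{itemize}
\item \emph{Second moments are not enough.} If one only knows that the gradients have bounded covariance, then $\sqrt{\eps/n}$ is the minimax rate \cite{Zhu}. A better aggregator must use the light tails.
\item \emph{Light tails are hard to use efficiently.} The tail assumption concerns every direction in $\R^d$. When the covariance is unknown, general-purpose efficient estimators need a short certificate for such a statement. None is available for general sub-exponential vectors.
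\end{itemize}

\paragraph{Contributions:}
We overcome both obstacles for nonnegative losses. In this summary the assumptions of \cite{SX} hold with bounded constants, $\eps$ is at most a small constant, and $N\gtrsim d^2\log^8N$.
\begin{enumerate}
\item Suppose the loss is nonnegative and sub-exponential at the optimum. If $n\ge1/\eps$ and $N\ge\eps^{-1}d^2\log^6N$, our polynomial-time method attains
\begin{equation}\label{eq:target}
O\Big(\eps\sqrt{\log(1/\eps)/n}+\sqrt{d/N}\Big).
\end{equation}
With polynomially many more workers, $n\ge\eps^{-\gamma}$ suffices for any fixed $\gamma>0$. For every $n\ge1$, if $m\ge d^2\log^6N$, the error exceeds \eqref{eq:target} by at most $O((q/N)^{3/4}\sqrt{\log(1/\eps)})$. The sample losses need not be convex or have any algebraic form.
\item If the loss is nonnegative and the optimal risk is bounded, the rate \eqref{eq:target} holds for $n\ge\eps^{-3}$ and $N\ge\eps^{-1}d^2\log^6N$.
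\item Already for least squares, \eqref{eq:target} is minimax optimal up to $\sqrt{\log(1/\eps)}$. By reductions from a problem with known statistical query lower bounds, we give evidence for three further limits on efficient learners. The logarithmic factor is needed. The rate \eqref{eq:SX} cannot be beaten with $N\le d^{2-\gamma}$. The term $(q/N)^{3/4}$ cannot be beaten with $N\le d^{3-\gamma}$.
\end{enumerate}
Items 1 and 2 follow from Theorem~\ref{thm:main}. That theorem does not assume nonnegativity. Its bound depends on how much a single data point can lower its own loss by moving the model a unit distance.

\subsection{Comparison with Robust Estimation via Moment Certificates}

Suppose an $\eps$ fraction of a sample is corrupted. If the $2k$-th moments of the clean distribution have a sum-of-squares certificate, its mean can be estimated efficiently with error $O(\eps^{1-1/(2k)})$ \cite{HL18,KSS}. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} proved that all sub-Gaussian distributions have such certificates, and we rely on their theorem. Storozhenko \cite{Sto} recently treated log-concave distributions. Under a moment bound alone, the best certificates we know of lose a power of $d$ \cite{HT}, and there is complexity-theoretic evidence against dimension-free ones \cite{HL19}.

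These results do not settle our problem. The gradients in \cite{SX} need not be sub-Gaussian or log-concave. Moreover, even for sub-Gaussian gradients, applying these estimators to the local averages gives $\eps^{1-1/(2k)}/\sqrt n$. Reaching \eqref{eq:target} in that way takes $k\approx\log(1/\eps)$, and hence $d^{\Theta(\log(1/\eps))}$ workers and time. We reach \eqref{eq:target} with certificates of degree four.

\subsubsection{Why nonnegativity?}

A nonnegative function with a moderate value and a steep slope must bend sharply. For uniformly smooth losses this is the familiar self-bounding inequality $\norm{\nabla f}^2\le 2L'f$; see \cite{SST}. In that form it does not help here, since the smoothness $L'$ of a single loss is of order $d$ even in linear regression.

We apply the same reasoning in one direction at a time, and in probability. A slope $y$ in direction $v$ requires a curvature of order $y^2$ in that direction. The assumptions of \cite{SX} make this curvature sub-exponential, so such a slope has probability $e^{-\Omega(y^2)}$. The argument works only at the optimum. At any other point the gradient has an additional component for which we have no certificate beyond its covariance, and our aggregator is designed to tolerate that component.

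\subsection{Further Related Work}

The statistical model is that of \cite{CSX,SX}. Coordinate-wise aggregation \cite{Yin} has error linear in $\eps$, but loses a power of $d$. Zhu et al.\ \cite{Zhu} attain \eqref{eq:SX} up to logarithms under bounded covariance. In the centralized case $n=1$, the robust gradient methods of \cite{Sever,PSBR} have error $\sqrt\eps$, up to logarithms, for general losses. Better exponents are known for linear regression \cite{BP,DHPT}, and for mean estimation with known covariance \cite{DKP}.

The rate $\eps/\sqrt n$ also governs the learning of discrete distributions from untrusted batches \cite{QV,CLM,JO}. Jain and Orlitsky \cite{JO} detect bad batches by comparing two estimates of the same variance, and we borrow this idea. In their setting the mean determines the variance. In ours the variance is unknown, and faulty workers can lie about it as well. Choosing weights by semidefinite programming follows \cite{CDG}. Certificates for the contribution of small subsets are studied in \cite{DHPT2}. Ours is a polynomial version of the variational formula for the conditional value at risk \cite{RU}.

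\paragraph{Notation}
We use $\norm{\cdot}$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. For polynomials, $p\sle p'$ means that $p'-p$ is a sum of squares. Sums of squares of a given degree form a closed convex cone, so $\sle$ is preserved by expectations.

A random vector $Y$ is \emph{$K$-sub-exponential} if $\E e^{\lambda\ip Yv}\le e^{K^2\lambda^2/2}$ for all unit $v$ and $|\lambda|\le1/K$. This implies $\E Y=0$. It is \emph{$A$-sub-Gaussian} if $\norm{\ip Yv}_{L^p}\le A\sqrt p$ for all unit $v$ and $p\ge1$. We freely use the standard equivalences between tail, moment and moment generating function bounds \cite[Chapter 2]{Ver}. Constants in $O(\cdot)$ and $\lesssim$, and those denoted by $C$, depend only on the parameters $K$ and $k$ introduced below.

\section{System Model}

The data $X_1,\dots,X_N$ are i.i.d.\ copies of $X$, divided evenly among $m$ workers, and $n=N/m$. The loss $f(x,\theta)$ is continuously differentiable in $\theta\in\R^d$. The goal is to estimate the minimizer $\theta^*$ of $F(\theta)=\E f(X,\theta)$. Our assumptions are imposed on the ball
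\[
\Theta=\{\theta:\norm{\theta-\theta^*}\le r\},\qquad 1\le r\le N^K,
\]
where $K\ge1$ is a constant. The learner is given a starting point $\theta_0\in\Theta$.

Communication proceeds in synchronous rounds. In each round an adversary picks at most $q$ workers and replaces their messages. It may pick different workers in different rounds. It sees all data and all random bits, and its computing power is unlimited. The same data are used in every round. The learner knows $q\ge1$. Throughout,
\[
\eps=q/m,\qquad \ell=\log(1/\eps).
\]

\section{Our Algorithm and Main Results}

Algorithm~\ref{alg:gd} has two design parameters. The first is a divisor $b$ of $n$, the number of vectors that a worker sends per round. For $b=1$ the messages are those of \cite{SX}. The second is an even integer $k\ge2$, which fixes the degree $2k$ of the certificates. The aggregator is described in Section~\ref{sec:agg}, and $M,L$ are defined in Assumption~\ref{a1}.

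\begin{algorithm}[htb]
\caption{Gradient descent with certified aggregation, round $t\ge1$}\label{alg:gd}
\begin{algorithmic}[1]
\STATE The learner broadcasts $\theta_{t-1}$.
\STATE Worker $j$ uses a fixed partition of its data into $b$ equal blocks. It returns $x_{j1},\dots,x_{jb}$, where $x_{jl}$ is the average of $\nabla f(X_i,\theta_{t-1})$ over block $l$.
\STATE The learner applies Algorithm~\ref{alg:agg} to the received vectors and obtains $G(\theta_{t-1})$.
\STATE The learner sets $\theta_t=\theta_{t-1}-\eta\,G(\theta_{t-1})$, where $\eta=M/L^2$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

The following are the four assumptions of \cite{SX}, with their constants bounded by $K$.

\begin{assumption}\label{a1}
On $\Theta$, the risk $F$ is $M$-strongly convex and $\nabla F$ is $L$-Lipschitz, where $1/K\le M\le L\le K$.
\end{assumption}

\begin{assumption}\label{a2}
The vector $g=\nabla f(X,\theta^*)$ is $K$-sub-exponential.
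\end{assumption}

\begin{assumption}\label{a3}
With probability at least $1-1/N$, all the maps $\nabla f(X_i,\cdot)$, $i\le N$, are $N^K$-Lipschitz on $\Theta$.
\end{assumption}

\begin{assumption}\label{a4}
Let $h(X,\theta)=\nabla f(X,\theta)-\nabla f(X,\theta^*)-\nabla F(\theta)$. For each $\theta\in\Theta\setminus\{\theta^*\}$, the vector $h(X,\theta)/\norm{\theta-\theta^*}$ is $K$-sub-exponential.
\end{assumption}

Our bound involves one more quantity, the \emph{individual gap}
\begin{equation}\label{eq:psi}
\psi(X)=f(X,\theta^*)-\min_{\norm{\theta-\theta^*}\le1}f(X,\theta).
\end{equation}
If $f\ge0$, then $\psi(X)\le f(X,\theta^*)$.

\begin{theorem}\label{thm:main}
There are $\eps_0,C_0>0$, depending only on $K$ and $k$, with the following property. Suppose that Assumptions \ref{a1}--\ref{a4} hold, $\eps\le\eps_0$, and $N\ge C_0d^2\log^8N$. Let $\Lambda\ge1$ and $\delta\in(0,1]$ satisfy $\prob{\psi(X)>\Lambda}\le\delta$, and put
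\begin{align}
\Gamma&=\frac{\eps^{1-1/k}}{\sqrt b}\left(\Lambda+\frac{d\log^3N}{m^{1/k}}\right)+\delta\log^2\frac e\delta,\label{eq:Gamma}\\
\Delta&=\eps\sqrt{\frac\ell n}+\sqrt{\frac dN}+\sqrt{\frac qN\min\{1,\Gamma\}}.\label{eq:Delta}
\end{align}
Then, with probability at least $1-e^{-d}-2/N$, for every adversary and all $t\ge0$,
\[
\norm{\theta_t-\theta^*}\le\Big(1-\frac{M^2}{4L^2}\Big)^t\norm{\theta_0-\theta^*}+C\Delta .
\]
In each round the learner runs in time polynomial in $N$ and $d^k$. It does not need to know $\Lambda$ or $\delta$.
\end{theorem}

Thus the error is $O(\Delta)$ after $O(\log N)$ rounds, and it is never of larger order than \eqref{eq:SX}. For nonnegative losses, $\Lambda$ is controlled by the value of the loss at the optimum.

\begin{corollary}\label{cor:light}
In the setting of Theorem~\ref{thm:main}, suppose that $f\ge0$ and $\E e^{f(X,\theta^*)/K}\le2$. Then $\Lambda$ and $\delta$ can be chosen so that the following hold.
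\begin{enumerate}
\item[(a)] Let $k=2$ and $b=n$. If $n\ge1/\eps$ and $N\ge\eps^{-1}d^2\log^6N$, then
\[
\Delta\lesssim\eps\sqrt{\ell/n}+\sqrt{d/N}.
\]
Without these two conditions, $\Delta\lesssim\eps^{3/4}\sqrt{\ell/n}+\sqrt{d/N}$.
\item[(b)] Let $k=2$ and $b=n$. If $m\ge d^2\log^6N$, then for every $n\ge1$,
\[
\Delta\lesssim\eps\sqrt{\ell/n}+\sqrt{d/N}+(q/N)^{3/4}\sqrt\ell .
\]
\item[(c)] If $m\ge(d\log^3N)^k$, then
\[
\Delta\lesssim\eps\sqrt{\ell/n}\,\big(1+(b\,\eps^{2/k})^{-1/4}\big)+\sqrt{d/N}.
\]
In particular, $b\ge\eps^{-2/k}$ gives \eqref{eq:target}, and $b=1$ gives $\eps^{1-1/(2k)}\sqrt{\ell/n}+\sqrt{d/N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=\eps^2$ and $\Lambda=K\log(2/\eps^2)\lesssim\ell$. Then $\delta\log^2(e/\delta)\lesssim\eps$. For $k=2$ and $b=n$,
\[
\Gamma\lesssim\eps+\ell\sqrt{\eps/n}+\sqrt{\eps d^2\log^6N/N}.
\]
In case (c), $\Gamma\lesssim\eps+\ell\,\eps^{1-1/k}/\sqrt b$. Substitute these bounds in \eqref{eq:Delta} and use $q/N=\eps/n$.
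\end{proof}

\begin{corollary}\label{cor:mean}
In the setting of Theorem~\ref{thm:main}, suppose that $f\ge0$ and $F(\theta^*)\le K$. Let $k=2$ and $b=n$. If $n\ge\eps^{-3}$ and $N\ge\eps^{-1}d^2\log^6N$, then the conclusion holds with $\Delta\lesssim\eps\sqrt{\ell/n}+\sqrt{d/N}$.
\end{corollary}

\begin{proof}
By Markov's inequality we may take $\delta=\eps/\ell$ and $\Lambda=K\ell/\eps$. Every term of \eqref{eq:Gamma} is then $O(\eps\ell)$.
\end{proof}

Theorem~\ref{thm:main} rests on the following structural fact.

\begin{theorem}\label{thm: subg}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, for every $\Lambda>0$, every unit vector $v$ and every $y>0$,
\[
\prob{\ip{\nabla f(X,\theta^*)}{v}\ge y,\ \psi(X)\le\Lambda}\le5\exp\Big(-\frac{y^2}{2K\Lambda}\Big).
\]
\end{theorem}

The adversary can make the iterates depend on all the data. As in \cite{SX}, we therefore need an error bound that holds at every $\theta$ simultaneously.

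\begin{theorem}\label{thm:unif}
Under the hypotheses of Theorem~\ref{thm:main}, the following holds with probability at least $1-e^{-d}-2/N$. For all $\theta\in\Theta$, all sets of at most $q$ faulty workers, and all messages that they may send,
\[
\norm{G(\theta)-\nabla F(\theta)}\le\frac M4\norm{\theta-\theta^*}+C\Delta .
\]
\end{theorem}

\begin{remark}[Scope]\label{rem:scope}
The restriction $\eps\le\eps_0$ costs little, because \eqref{eq:SX} and \eqref{eq:target} have the same order when $\eps_0\le\eps\le1/4$. Unlike \cite{SX}, we keep $L$ bounded. The dependence on $\Lambda$ is a real limitation. For the loss $\frac12\norm{X-\theta}^2$ with isotropic $X$, the gap $\psi$ is typically of order $\sqrt d$, and our bound then requires $n$ to grow with $d$. In particular, we do not solve robust mean estimation for all sub-exponential distributions.
\end{remark}

\subsection{Robust Gradient Aggregator}\label{sec:agg}

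Given an array $x=(x_{jl})_{j\le m,\,l\le b}$ of vectors, define
\[
y_j=\frac1b\sum_{l}x_{jl},\qquad
S_j=\frac1{b^2}\sum_lx_{jl}x_{jl}^\top,\qquad
O_j=y_jy_j^\top-S_j .
\]
We write $y_j(x)$ and $S_j(x)$ when several arrays are in play.

For an honest worker at $\theta^*$, the matrix $O_j$ consists of products of independent centered vectors, so $\E O_j=0$. Workers who report large values of $\ip{y_j}{v}$ must therefore do one of two things. They may make $\sum_jv^\top O_jv$ large, which an eigenvalue computation reveals. Otherwise they must report large values of $v^\top S_jv$. The next functional detects the second option.

\begin{definition}\label{def:C}
For positive semidefinite matrices $A=(A_1,\dots,A_m)$, let $\cC(A)$ be the infimum of $\eps\lambda+\gamma$ over $\lambda,\gamma\ge0$ and forms $p_1,\dots,p_m$ of degree $2k$ in $v\in\R^d$ such that, for all $j$,
\[
0\sle p_j,\qquad
\big(v^\top A_jv-\lambda\norm v^2\big)\norm v^{2k-2}\sle p_j,\qquad
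\frac1m\sum_ip_i\sle\gamma\norm v^{2k}.
\]
\end{definition}

\begin{lemma}\label{lem:C}
The functional $\cC$ has the following properties.
\begin{enumerate}
\item[(i)] If $|J|\le q$, then $\frac1m\sum_{j\in J}A_j\preceq\cC(A)I$.
\item[(ii)] It is positively homogeneous, subadditive, and monotone in each $A_j$ with respect to $\preceq$.
\item[(iii)] $\cC(A)\le\|\frac1m\sum_jA_j\|$.
\item[(iv)] If $\Sigma$ is symmetric, $\beta>0$, and $\frac1m\sum_j(v^\top(A_j-\Sigma)v)^k\sle\beta^k\norm v^{2k}$, then
\[
\cC(A)\le\eps\norm\Sigma+2\beta\eps^{1-1/k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For unit $v$, any feasible point gives $v^\top A_jv\le\lambda+p_j(v)$. Summing over $J$ and using $p_j\ge0$ proves (i).

Feasible points can be scaled and added. Also, $(v^\top Bv)\norm v^{2k-2}$ is a sum of squares whenever $B\succeq0$. These facts give (ii). For (iii), take $\lambda=0$ and $p_j=(v^\top A_jv)\norm v^{2k-2}$.

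For (iv), let $\lambda_0=\beta\eps^{-1/k}$. The binary form $\lambda_0^{1-k}z^k-zs^{k-1}+\lambda_0s^k$ is nonnegative, as one sees by comparing $|z|$ with $\lambda_0|s|$. Every nonnegative binary form is a sum of squares. Substituting $z=v^\top(A_j-\Sigma)v$ and $s=\norm v^2$ shows that
\[
p_j=\lambda_0^{1-k}\big(v^\top(A_j-\Sigma)v\big)^k,\qquad
\lambda=\lambda_0+\norm\Sigma,\qquad
\gamma=\lambda_0^{1-k}\beta^k
\]
is feasible. Its value is the claimed bound.
\end{proof}

In Algorithm~\ref{alg:agg}, hats mark quantities computed from the received messages. A missing message is replaced by zero.

\begin{algorithm}[htb]
\caption{Certified aggregation}\label{alg:agg}
\begin{algorithmic}[1]
\STATE Over $w\in[0,1]^m$ with $\sum_jw_j\ge m-q$, minimize
\[
\Phi(w)=\lambda_{\max}\Big(\frac1m\sum_jw_j\widehat O_j\Big)+\cC\big(w_1\widehat S_1,\dots,w_m\widehat S_m\big)
\]
up to an additive error $1/N$.
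\STATE Return $G=\frac1m\sum_jw_j\widehat y_j$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Running time]\label{rem:time}
The constraints of Definition~\ref{def:C} are jointly linear in $w$, $\lambda$, $\gamma$ and the Gram matrices of the sums of squares. Step 1 is therefore one semidefinite program of size $m\,d^{O(k)}$. On the event of Theorem~\ref{thm:unif}, honest messages have norm at most $N^{2K+1}$, so longer messages may be replaced by zero. The data of the program, and the Gram matrices of a near-optimal solution, are then polynomially bounded. The ellipsoid method reaches the required accuracy in time polynomial in $N$ and $d^k$.
\end{remark}

The error of the aggregator is controlled by three functions of the uncorrupted array:
\[
T(x)=\max_{|J|\le q}\Big\|\frac1m\sum_{j\in J}y_jy_j^\top\Big\|,\qquad
D(x)=\Big\|\frac1m\sum_jO_j\Big\|,\qquad
H(x)=\cC(S_1,\dots,S_m).
\]
Let $\cE(x)=T(x)+D(x)+H(x)$. The quantity $T$ appears only in the analysis and is never computed.

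\begin{lemma}\label{lem:agg}
If the received array differs from $x$ for at most $q$ workers, then
\[
\Big\|G-\frac1m\sum_jy_j\Big\|\le4\sqrt{\eps\,\cE(x)}+N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\cB$ be the set of faulty workers. The indicator of its complement is a feasible weight vector. Since $-O_j\preceq S_j$, Lemma~\ref{lem:C}(i) gives
\[
\frac1m\sum_{j\notin\cB}O_j\preceq\frac1m\sum_jO_j+\frac1m\sum_{j\in\cB}S_j\preceq(D+H)I .
\]
Together with the monotonicity of $\cC$, this shows that the computed weights satisfy $\Phi(w)\le D+2H+1/N$.

Put $\bar w_j=1-w_j\ind{j\notin\cB}\in[0,1]$. Then $\sum_j\bar w_j\le2q$, so $\bar w/2$ is a convex combination of indicators of sets of size at most $q$. Hence
\begin{equation}\label{eq:lost}
\frac1m\sum_j\bar w_jy_jy_j^\top\preceq2T\,I .
\end{equation}
Since $O_j\preceq y_jy_j^\top$, it follows that $\frac1m\sum_{j\notin\cB}w_jO_j\succeq-(D+2T)I$. Applying Lemma~\ref{lem:C}(i) to the matrices $w_j\widehat S_j$, we obtain
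\begin{align}
\frac1m\sum_{j\in\cB}w_j\widehat y_j\widehat y_j^\top
&=\frac1m\sum_jw_j\widehat O_j+\frac1m\sum_{j\in\cB}w_j\widehat S_j-\frac1m\sum_{j\notin\cB}w_jO_j\notag\\
&\preceq\big(\Phi(w)+D+2T\big)I\preceq(2\cE+1/N)I.\label{eq:bad}
\end{align}
Finally,
\[
G-\frac1m\sum_jy_j=\frac1m\sum_{j\in\cB}w_j\widehat y_j-\frac1m\sum_j\bar w_jy_j .
\]
By Cauchy--Schwarz, \eqref{eq:bad} and \eqref{eq:lost}, the two terms have norms at most $\sqrt{\eps(2\cE+1/N)}$ and $\sqrt{4\eps T}$.
\end{proof}

\subsection{Lower Bounds}

Our lower bounds concern least squares, where $X=(u,y)$ and $f(X,\theta)=\frac12(y-\ip u\theta)^2$. Let $\mathcal P$ be the class of laws for which $(u,y)$ is $10$-sub-Gaussian and $\E uu^\top\succeq I/2$. Section~\ref{sec:app} shows that Corollary~\ref{cor:light} applies to $\mathcal P$.

A protocol has \emph{accuracy} $\rho$ if, for every law in $\mathcal P$ and every adversary, its output is within $\rho$ of $\theta^*$ with probability at least $0.9$. We place no limit on communication.

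For a law $A$ on $\R$ and a unit vector $v$, let $P^A_v$ be the law on $\R^d$ that is $A$ along $v$ and an independent standard Gaussian on $v^\perp$. A \emph{hidden-direction problem of order $s$} asks to distinguish samples of $\cN(0,I)$ from samples of $P_v^A$, with $v$ unknown. Here $A$ matches the first $s$ moments of $\cN(0,1)$ and $\chi^2(A\,\|\,\cN(0,1))<\infty$.

Fix $A$ and $\gamma>0$ and let $d\to\infty$. Then any statistical query algorithm for this problem needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance at most $d^{-(s+1)/4+\gamma}$; see \cite{DKS} and \cite[Chapter 8]{DK}. That tolerance corresponds to $d^{(s+1)/2-2\gamma}$ samples.

\begin{theorem}\label{thm:lower}
Let $N\ge d$.
\begin{enumerate}
\item[(a)] Every protocol has accuracy at least $c(\eps/\sqrt n+\sqrt{d/N})$, where $c>0$ is absolute.
\item[(b)] For each $s\ge1$ there is $c_s>0$ such that the following holds for $\eps\le c_s$. A protocol with accuracy $c_s\,\eps\sqrt{\ell/n}$ solves a hidden-direction problem of order $s$ from $m$ samples. The law $A$ depends only on $s$ and $\eps$.
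\item[(c)] For each integer $k\ge1$ there is $c'_k>0$ such that a protocol with accuracy $c'_k(q/N)^{1-1/(2k)}$ solves a hidden-direction problem of order $2k+1$ from $N$ samples. The law $A$ depends only on $k$ and $q/N$.
\end{enumerate}
The tests in (b) and (c) simulate the protocol once and err with probability at most $0.2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (b) and (c) are reductions, so they are evidence of hardness and not unconditional bounds for all algorithms. Part (b) concerns the logarithm in \eqref{eq:target}. Part (c) with $k=1$ indicates that about $d^2$ samples are needed to improve on \eqref{eq:SX}. With $k=2$, it indicates that about $d^3$ samples are needed to improve the exponent $3/4$ in Corollary~\ref{cor:light}(b).

\section{Main Analysis}

By Lemma~\ref{lem:agg}, our task is to bound $\cE$ for the honest messages. We first prove Theorem~\ref{thm: subg}, then bound $\cE$ at $\theta^*$, and finally pass to all of $\Theta$ by a perturbation argument.

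\subsection{Sub-Gaussian Gradients at the Optimum: Proof of Theorem~\ref{thm: subg}}

Fix a unit vector $v$ and $t\in(0,1]$. Integrate the identity $\nabla f(X,\theta)=g+\nabla F(\theta)+h(X,\theta)$ along the segment from $\theta^*$ to $\theta^*-tv$. This gives
\begin{equation}\label{eq:taylor}
f(X,\theta^*-tv)-f(X,\theta^*)=-t\ip gv+F(\theta^*-tv)-F(\theta^*)+\frac{t^2}2W,
\end{equation}
where
\[
W=\int_0^t\frac{\ip{h(X,\theta^*-\tau v)}{-v}}{\tau}\cdot\frac{2\tau}{t^2}\,d\tau .
\]
The weight $2\tau/t^2$ is a probability density on $[0,t]$. Jensen's inequality and Assumption~\ref{a4} therefore give $\E e^{W/K}\le e^{1/2}$.

The left side of \eqref{eq:taylor} is at least $-\psi(X)$, and $F(\theta^*-tv)-F(\theta^*)\le Kt^2/2$. Hence
\begin{equation}\label{eq:slope}
\ip gv\le\frac{\psi(X)}t+\frac t2(K+W).
\end{equation}

Suppose that $y\ge2\Lambda$, and choose $t=2\Lambda/y$. If $\ip gv\ge y$ and $\psi(X)\le\Lambda$, then \eqref{eq:slope} forces $W\ge y^2/(2\Lambda)-K$. By Markov's inequality this has probability at most $e^{3/2}e^{-y^2/(2K\Lambda)}$.

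If instead $y<2\Lambda$, Assumption~\ref{a2} gives
\[
\prob{\ip gv\ge y}\le e^{1/2}e^{-y/K}\le e^{1/2}e^{-y^2/(2K\Lambda)}.
\]
Since $e^{3/2}<5$, the theorem follows. \qed

\subsection{The Honest Messages at the Optimum}

Throughout this subsection the hypotheses of Theorem~\ref{thm:main} hold, and
\[
\xi=\sqrt{d/m}+d/m .
\]
The first lemma is a standard type of concentration bound. Its proof is in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Split $N$ i.i.d.\ $O(1)$-sub-exponential vectors with covariance $\Sigma$ into $\nu\ge m$ groups of size $s=N/\nu$. Let $z_i$ be the sum over group $i$, divided by $\sqrt s$. With probability at least $1-e^{-d}/10-N^{-2}$,
\begin{equation}\label{eq:cov}
\Big\|\frac1\nu\sum_iz_iz_i^\top-\Sigma\Big\|\lesssim\xi,
\end{equation}
and, if $\nu=m$,
\begin{equation}\label{eq:top}
\max_{|J|\le q}\Big\|\frac1m\sum_{j\in J}z_jz_j^\top\Big\|\lesssim\eps\ell+\frac{\eps\ell^2}n+\xi .
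\end{equation}
\end{lemma}

The second lemma supplies the certificate. It uses three published results.
\begin{itemize}
\item \emph{Sub-Gaussian certifiability} \cite[Theorem 1.6]{DHPT}. If $z$ is centered and $A$-sub-Gaussian, then $\E\ip zv^{2k}\sle(ckA^2)^k\norm v^{2k}$, where $c$ is an absolute constant.
\item \emph{Hurwitz's theorem} \cite{Hur}. For even $k$, we have $t_1\cdots t_k\sle\frac1k\sum_it_i^k$.
\item \emph{The matrix Chernoff bound} \cite{Tro}. Let $Y_j$ be independent $p\times p$ matrices with $0\preceq Y_j\preceq RI$ and $\sum_j\E Y_j\preceq\mu I$. Then $\prob{\|\sum_jY_j\|\ge2\mu}\le p\,(e/4)^{\mu/R}$.
\end{itemize}

\begin{lemma}\label{lem:cert}
Let $(z_{jl})_{j\le m,\,l\le b}$ be i.i.d.\ centered vectors that are both $O(1)$-sub-exponential and $O(\sqrt\Lambda)$-sub-Gaussian. Put $A_j=\frac1b\sum_lz_{jl}z_{jl}^\top$. With probability at least $1-N^{-2}$,
\[
\cC(A)\lesssim\eps+\frac{\eps^{1-1/k}}{\sqrt b}\left(\Lambda+\frac{d\log^3N}{m^{1/k}}\right).
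\]
\end{lemma}

\begin{proof}
Let $\Sigma=\E A_j$, so that $\norm\Sigma\lesssim1$, and let $Z_j=A_j-\Sigma$.

\paragraph{The population certificate:}
Consider the random quadratic forms $a_l=\ip{z_{1l}}v^2-v^\top\Sigma v$. They are independent and centered. Expand $\E(\sum_la_l)^k$ as a sum over $k$-tuples of indices. A tuple in which some index occurs exactly once contributes zero. Every other tuple uses at most $k/2$ distinct indices, so there are at most $k^kb^{k/2}$ such tuples. By Hurwitz's theorem, each of them contributes a form that is $\sle\E a_1^k$. Thus
\[
\E(v^\top Z_1v)^k\sle k^kb^{-k/2}\,\E a_1^k .
\]
The nonnegative binary form $2^{k-1}(t_1^k+t_2^k)-(t_1-t_2)^k$ is a sum of squares. Also $(v^\top\Sigma v)^k\sle\norm\Sigma^k\norm v^{2k}$, as one sees by factoring the difference of $k$-th powers. Sub-Gaussian certifiability now yields $\E a_1^k\sle(C\Lambda)^k\norm v^{2k}$. Therefore
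\begin{equation}\label{eq:pop}
\E(v^\top Z_1v)^k\sle\big(C\Lambda/\sqrt b\big)^k\norm v^{2k}.
\end{equation}

\paragraph{Passing to the sample:}
Each entry of $Z_j$ is an average of $b$ i.i.d.\ centered variables with $L^p$ norm $O(p^2)$. By the Marcinkiewicz--Zygmund inequality, its $L^p$ norm is $O(p^{5/2}/\sqrt b)$. Apply Markov's inequality with $p$ a large multiple of $\log N$, and take a union bound over the $md^2\le N^2$ entries. With probability at least $1-N^{-2}/2$,
\begin{equation}\label{eq:frob}
\max_j\norm{Z_j}_{\mathrm F}\le R:=Cd\log^{5/2}N/\sqrt b .
\end{equation}

Let $\zeta_j=\mathrm{vec}(Z_j)^{\otimes k/2}\in\R^{d^k}$. Then $(v^\top Z_jv)^k=\ip{\zeta_j}{v^{\otimes k}}^2$ and $\norm{\zeta_j}^2=\norm{Z_j}_{\mathrm F}^k$. Set $Q=\E\zeta_1\zeta_1^\top$ and $\tau=C'R^k\log N/m$, and define
\[
Y_j=\ind{\norm{Z_j}_{\mathrm F}\le R}\,(Q+\tau I)^{-1/2}\zeta_j\zeta_j^\top(Q+\tau I)^{-1/2}.
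\]
We have $\sum_j\E Y_j\preceq mI$ and $\norm{Y_j}\le m/(C'\log N)$. If $C'$ is large enough, the matrix Chernoff bound gives $\sum_jY_j\preceq2mI$ with probability at least $1-N^{-2}/2$.

When this event and \eqref{eq:frob} both hold, $\frac1m\sum_j\zeta_j\zeta_j^\top\preceq2Q+2\tau I$. A positive semidefinite quadratic form in $v^{\otimes k}$ is a sum of squares. Combining this with \eqref{eq:pop}, we get
\[
\frac1m\sum_j(v^\top Z_jv)^k\sle\beta^k\norm v^{2k},
\qquad
\beta\lesssim\frac1{\sqrt b}\left(\Lambda+\frac{d\log^{5/2+1/k}N}{m^{1/k}}\right).
\]
Lemma~\ref{lem:C}(iv) finishes the proof.
\end{proof}

For an array $x$, define
\[
V(x)^2=\max\Big\{\Big\|\frac1m\sum_jy_jy_j^\top\Big\|,\ \Big\|\frac1m\sum_jS_j\Big\|\Big\}.
\]

\begin{proposition}\label{prop:star}
Let $x^*$ be the array of honest messages at $\theta^*$. With probability at least $1-0.3e^{-d}-4N^{-2}$,
\[
\sqrt{\eps\,\cE(x^*)}\lesssim\Delta\qquad\text{and}\qquad\eps\,V(x^*)\lesssim\Delta .
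\]
\end{proposition}

\begin{proof}
Let $g_i=\nabla f(X_i,\theta^*)$ and $\Sigma=\E gg^\top$. Apply Lemma~\ref{lem:conc} to the $g_i$, once grouped by workers and once grouped by blocks. Both $\frac nm\sum_jy_jy_j^\top$ and $\frac nm\sum_jS_j$ are then within $O(\xi)$ of $\Sigma$. Together with \eqref{eq:top}, this gives
\begin{equation}\label{eq:TDV}
nD(x^*)\lesssim\xi,\qquad nV(x^*)^2\lesssim1+\xi,\qquad nT(x^*)\lesssim\eps\ell+\eps\ell^2/n+\xi .
\end{equation}
In particular $V(x^*)\lesssim1/\sqrt n+\sqrt{d/N}$, which proves the second claim.

To bound $H(x^*)$, write $g_i=g_i'+g_i''$, where
\[
g_i'=g_i\ind{\psi(X_i)\le\Lambda}-\E\big[g\ind{\psi(X)\le\Lambda}\big].
\]
Both parts are centered and $O(1)$-sub-exponential. By Theorem~\ref{thm: subg}, applied to $v$ and to $-v$, the vector $g_i'$ is $O(\sqrt\Lambda)$-sub-Gaussian. Normalized sums of independent copies inherit these properties. By H\"older's inequality with $p=\log(e/\delta)$, for every unit $v$,
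\[
\E\ip{g_i''}v^2\le\E\big[\ip gv^2\ind{\psi(X)>\Lambda}\big]\le\norm{\ip gv}_{L^{2p}}^2\,\delta^{1-1/p}\lesssim\delta\log^2(e/\delta).
\]

Let $x^*=x'+x''$ be the corresponding splitting of the block averages. Then $S_j(x^*)\preceq2S_j(x')+2S_j(x'')$. Parts (ii) and (iii) of Lemma~\ref{lem:C} give
\[
nH(x^*)\le2\,\cC\big(nS_1(x'),\dots,nS_m(x')\big)+2\Big\|\frac nm\sum_jS_j(x'')\Big\|.
\]
Bound the first term by Lemma~\ref{lem:cert}, with $z_{jl}=\sqrt{n/b}\,x'_{jl}$. Bound the second by \eqref{eq:cov}, applied to the $g_i''$ grouped by blocks. The result is $nH(x^*)\lesssim\eps+\Gamma+\xi$.

Lemma~\ref{lem:C}(iii) also gives $nH(x^*)\le nV(x^*)^2\lesssim1+\xi$. Moreover $\eps\ell^2/n\lesssim\min\{1,\Gamma\}$, because $\ell^2\lesssim\eps^{-1/k}$ and $n\ge\sqrt b$. Adding the three contributions,
\[
\eps\,\cE(x^*)\lesssim\frac\eps n\big(\eps\ell+\xi+\min\{1,\Gamma\}\big).
\]
Finally,
\[
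\frac{\eps\xi}n=\frac\eps{\sqrt n}\sqrt{\frac dN}+\frac{\eps d}N\le\frac{\eps^2}n+\frac{2d}N,
\]
and so $\eps\,\cE(x^*)\lesssim\Delta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

We have no higher-moment certificate for the gradient increments. The next lemma shows that their second moments are enough.

\begin{lemma}\label{lem:pert}
Let $x=x^*+e$, where $\|\frac1{mb}\sum_{j,l}e_{jl}e_{jl}^\top\|\le\rho^2$. Then
\[
\cE(x)\le2\,\cE(x^*)+4V(x^*)\rho+6\rho^2 .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality $V(e)\le\rho$. The inequality $(a+a')(a+a')^\top\preceq2aa^\top+2a'a'^\top$ gives $T(x)\le2T(x^*)+2\rho^2$. With parts (ii) and (iii) of Lemma~\ref{lem:C}, it also gives $H(x)\le2H(x^*)+2\rho^2$.

By Cauchy--Schwarz, replacing $x^*$ by $x$ changes each of $\frac1m\sum_jy_jy_j^\top$ and $\frac1m\sum_jS_j$ by at most $2V(x^*)\rho+\rho^2$ in spectral norm. Hence $D(x)\le D(x^*)+4V(x^*)\rho+2\rho^2$. Add the three bounds.
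\end{proof}

To control $\rho$ uniformly in $\theta$, we use the matrix inequality of Su and Xu \cite[Theorem 2]{SX}. In our notation it says the following. If a $d\times N$ matrix has i.i.d.\ $K$-sub-exponential columns and $t\ge d+2$, then with probability at least $1-e^{-t}$ its spectral norm is $O(\sqrt N+t\log^3t)$. The net argument below is also theirs, with a finer net.

\begin{lemma}\label{lem:unif}
Let $e_i(\theta)=\nabla f(X_i,\theta)-\nabla f(X_i,\theta^*)$. There is $C_1=C_1(K)$ such that, with probability at least $1-1/N-N^{-2}$, for all $\theta\in\Theta$,
\begin{align*}
\Big\|\frac1N\sum_ie_i(\theta)e_i(\theta)^\top\Big\|^{1/2}&\le\rho(\theta):=C_1\big(\norm{\theta-\theta^*}+1/N\big),\\
\Big\|\frac1N\sum_ih(X_i,\theta)\Big\|&\le\rho(\theta)\sqrt{\frac{d\log N}N}.
\end{align*}
\end{lemma}

\begin{proof}
Take an $N^{-K-2}$-net of $\Theta$ with at most $(3N^{2K+2})^d$ points. Let $t$ be a large multiple of $d\log N$, so that $t\log^3t\lesssim d\log^4N\lesssim\sqrt N$.

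Fix a net point $\theta$. By the inequality just quoted, with probability at least $1-e^{-t}$ the matrix with columns $h(X_i,\theta)$ has norm $O(\sqrt N\norm{\theta-\theta^*})$. By Bernstein's inequality and a net of the unit sphere, with the same probability the average of these columns has norm $O(\sqrt{t/N}\norm{\theta-\theta^*})$. A union bound makes both statements hold on the whole net with probability at least $1-N^{-2}$.

On the event of Assumption~\ref{a3}, moving to the nearest net point changes each $h(X_i,\theta)$ by at most $2N^{-2}$. This extends both bounds to $\Theta$. It remains to note that $e_i(\theta)=h(X_i,\theta)+\nabla F(\theta)$ and $\norm{\nabla F(\theta)}\le K\norm{\theta-\theta^*}$.
\end{proof}

We can now prove Theorem~\ref{thm:unif}. By Bernstein's inequality and a net of the sphere, $\|\frac1N\sum_ig_i\|\lesssim\sqrt{d/N}$ with probability at least $1-e^{-d}/10$. Intersect this event with those of Proposition~\ref{prop:star} and Lemma~\ref{lem:unif}. The intersection depends only on the data, and has probability at least $1-e^{-d}-2/N$.

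Fix $\theta\in\Theta$, let $x$ be the array of honest messages at $\theta$, and write $\rho=\rho(\theta)$. The entries of $x-x^*$ are block averages of the $e_i(\theta)$. By Jensen's inequality, Lemma~\ref{lem:pert} applies with this $\rho$. Also
\[
\frac1m\sum_jy_j(x)-\nabla F(\theta)=\frac1N\sum_ig_i+\frac1N\sum_ih(X_i,\theta).
\]
So, whatever the faulty workers send, Lemmas \ref{lem:agg}, \ref{lem:pert} and \ref{lem:unif} give
\[
\norm{G(\theta)-\nabla F(\theta)}\le6\sqrt{\eps\,\cE(x^*)}+8\sqrt{\eps V(x^*)\rho}+\Big(10\sqrt\eps+\sqrt{\frac{d\log N}N}\Big)\rho+C\sqrt{\frac dN}.
\]

Let $\kappa=M/(8C_1)$. We have $8\sqrt{\eps V(x^*)\rho}\le\kappa\rho+16\eps V(x^*)/\kappa$. Choose $\eps_0$ small and $C_0$ large, so that $10\sqrt\eps+\sqrt{d\log N/N}\le\kappa$. By Proposition~\ref{prop:star}, the right side is then at most $2\kappa\rho+O(\Delta)$. This is $\frac M4\norm{\theta-\theta^*}+O(\Delta)$. \qed

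\subsection{Proof of Theorem~\ref{thm:main}}

For $\theta\in\Theta$, Assumption~\ref{a1} and the choice $\eta=M/L^2$ give
\[
\norm{\theta-\eta\nabla F(\theta)-\theta^*}^2\le(1-2\eta M+\eta^2L^2)\norm{\theta-\theta^*}^2=(1-\eta M)\norm{\theta-\theta^*}^2 .
\]
On the event of Theorem~\ref{thm:unif}, if $\theta_{t-1}\in\Theta$, it follows that
\[
\norm{\theta_t-\theta^*}\le\Big(1-\frac{\eta M}2+\frac{\eta M}4\Big)\norm{\theta_{t-1}-\theta^*}+\eta C\Delta .
\]
We have $\Delta\lesssim\sqrt\eps+\sqrt{d/N}$. After decreasing $\eps_0$ and increasing $C_0$, we may therefore assume that $4C\Delta/M\le1\le r$. By induction all iterates stay in $\Theta$. Summing the geometric series gives
\[
\norm{\theta_t-\theta^*}\le(1-\eta M/4)^t\norm{\theta_0-\theta^*}+4C\Delta/M .
\]
The running time is given by Remark~\ref{rem:time}. \qed

\section{Applications to Linear Regression and Logistic Regression}\label{sec:app}

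In both examples $X=(u,y)$ with covariates $u\in\R^d$. The covariance of $u$ is unknown, and the model need not be well specified. We use the fact that a product of two sub-Gaussian variables is sub-exponential after centering.

\subsection{Application to Linear Regression}

Let $f(X,\theta)=\frac12(y-\ip u\theta)^2$. Suppose that $(u,y)$ is $K_0$-sub-Gaussian and $\E uu^\top\succeq I/K_0$. Then Assumption~\ref{a1} holds, and $\theta^*=(\E uu^\top)^{-1}\E yu$ has bounded norm. The residual $\zeta=y-\ip u{\theta^*}$ is therefore sub-Gaussian. For unit $v$,
\[
f(X,\theta^*)=\tfrac12\zeta^2,\qquad
\ip gv=-\zeta\ip uv,\qquad
\ip{\nabla f(X,\theta)-g}v=\ip u{\theta-\theta^*}\ip uv .
\]
These identities give the exponential moment in Corollary~\ref{cor:light}, Assumption~\ref{a2}, and Assumption~\ref{a4}, respectively. The map $\nabla f(X_i,\cdot)$ is $\norm{u_i}^2$-Lipschitz, so Assumption~\ref{a3} follows from Markov's inequality when $N\ge d$. The resulting $K$ depends only on $K_0$.

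\subsection{Application to Logistic Regression}

Let $y\in\{-1,1\}$, let $u$ be $K_0$-sub-Gaussian, and fix $\lambda>0$. Consider
\[
f(X,\theta)=\log\big(1+e^{-y\ip u\theta}\big)+\tfrac\lambda2\norm\theta^2 .
\]
The risk is smooth and $\lambda$-strongly convex. Since $F(\theta^*)\le F(0)$, we have $\frac\lambda2\norm{\theta^*}^2\le\log2$. For unit $v$,
\begin{align*}
0\le f(X,\theta^*)&\le2\log2+|\ip u{\theta^*}|,\\
|\ip gv|&\le|\ip uv|+\lambda\norm{\theta^*},\\
|\ip{\nabla f(X,\theta)-g}v|&\le\tfrac14|\ip u{\theta-\theta^*}|\,|\ip uv|+\lambda\norm{\theta-\theta^*}.
\end{align*}
The hypotheses follow as before, with $K$ depending only on $K_0$ and $\lambda$.

\begin{corollary}
In either model, suppose that $\eps\le\eps_0$, $n\ge1/\eps$, $N\ge C_0\,\eps^{-1}d^2\log^8N$, and $\norm{\theta_0-\theta^*}\le N$. Run Algorithm~\ref{alg:gd} with $k=2$ and $b=n$. With probability at least $1-e^{-d}-2/N$, after $O(\log N)$ rounds,
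\[
\norm{\theta_t-\theta^*}\lesssim\frac qm\sqrt{\frac{\log(m/q)}n}+\sqrt{\frac dN}.
\]
\end{corollary}

\section{Summary and Future Directions}

For nonnegative losses, and under the conditions of Corollaries \ref{cor:light} and \ref{cor:mean}, we have determined the error rate left open in \cite{SX} up to a factor $\sqrt{\log(m/q)}$. The rate is attained in polynomial time, with local samples whose size does not depend on the dimension. Several questions remain.
\begin{itemize}
\item We do not know whether the dependence on the individual gap can be removed. Removing it would give a dimension-free improvement on the error $\sqrt\eps$ for efficient robust mean estimation of every sub-exponential distribution.
\item To reach \eqref{eq:target}, each worker sends several vectors per round. With one vector we lose a factor $\eps^{-1/(2k)}$. It would be useful to remove this loss, since a single average also reveals less about a worker's data.
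\item For $k\ge4$ and $1\ll n\ll\eps^{-2/k}$, the bounds of Corollary~\ref{cor:light}(c) and Theorem~\ref{thm:lower}(c) differ in their dependence on $n$.
\item The semidefinite program is large. A spectral method with the same guarantee would be much closer to practice.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Fix a unit vector $v$ and put $Y_i=\ip{z_i}v$. By the Chernoff bound,
\begin{equation}\label{eq:tail}
\prob{|Y_i|\ge y}\le2\exp\big(-\min\{y^2,y\sqrt s\}/C\big).
\end{equation}
Let $R=C'\sqrt d\log N$ with $C'$ large. Applying \eqref{eq:tail} to the coordinates gives $\prob{\norm{z_i}>R}\le N^{-3}$. So all the $z_i$ have norm at most $R$, with probability at least $1-N^{-2}$.

Let $\chi$ be a function with $0\le\chi(y)\le y^2$, and put $U_i=\chi(Y_i)\ind{\norm{z_i}\le R}$. Since $U_i\le Y_i^2\ind{|Y_i|\le R}$, the bound \eqref{eq:tail} gives
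\[
\prob{U_i\ge a}\le2e^{-a/B}\quad\text{for all }a\ge0,\qquad\text{where }B=C(1+R/\sqrt s).
\]
Also $\E U_i^4\le\E Y_i^8\lesssim1$. For every integer $p\ge2$, Cauchy--Schwarz yields
\[
\E U_i^p\le\big(\E U_i^4\big)^{1/2}\big(\E U_i^{2p-4}\big)^{1/2}\lesssim\sqrt{(2p-4)!}\,B^{p-2}\le p!\,(2B)^{p-2}.
\]
By Bernstein's inequality \cite[Theorem 2.10]{BLM}, with probability at least $1-2e^{-10d}$,
\[
\Big|\frac1\nu\sum_iU_i-\E U_1\Big|\lesssim\sqrt{\frac d\nu}+\frac{Bd}\nu
\lesssim\sqrt{\frac d\nu}\Big(1+\frac{d\log N}{\sqrt N}\Big)+\frac d\nu\lesssim\xi .
\]
Furthermore, $|\E U_1-\E\chi(Y_1)|\le(N^{-3}\,\E Y_1^4)^{1/2}\lesssim\xi$.

We use two functions $\chi$. The first is $y^2$. The second, needed when $s=n$, is $y^2\ind{|y|>y_1}$. Here $y_1$ is a large multiple of $\sqrt\ell+\ell/\sqrt n$, chosen so that $\prob{|Y_1|>y_1}\le\eps^2$. For this second function, $\E\chi(Y_1)\lesssim\eps$ by Cauchy--Schwarz, and
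\[
\frac1m\sum_{j\in J}Y_j^2\le\eps y_1^2+\frac1m\sum_j\chi(Y_j)\qquad\text{whenever }|J|\le q .
\]

Take a union bound over both functions and over a $\frac14$-net of the sphere with at most $9^d$ points. The failure probability is at most $4\cdot9^de^{-10d}\le e^{-d}/10$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. This proves \eqref{eq:cov} and \eqref{eq:top}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Part (a) is the usual two-point argument \cite{CGR,Yin}. Parts (b) and (c) adapt the moment-matching constructions of \cite{DKS,DKKPP}; see \cite{DKoS} for a related bound in regression.

All three parts use the same attack. Suppose that the true data are coupled with a second data set, and that the expected number of workers whose data differ is at most $q/10$. With probability at least $0.9$, at most $q$ workers differ. In that case the adversary makes those workers run the protocol on the second data set.

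\paragraph{Part (a):}
Let $u\sim\cN(0,I)$ and $y=\ip u\theta+\zeta$, with independent $\zeta\sim\cN(0,1)$ and $\norm\theta\le1$. The bound $c\sqrt{d/N}$ is the classical minimax rate for this model without faults.

Now take two parameters at distance $\rho=\eps/(5\sqrt n)$. The Kullback--Leibler divergence between the corresponding laws of one local sample is $n\rho^2/2$. By Pinsker's inequality, their total variation distance is at most $\eps/10$. Under the attack, the two executions coincide with probability at least $0.9$. Hence the accuracy is at least $\rho/2$.

\medskip
In the remaining parts $y\equiv1$, so that $\theta^*=(\E uu^\top)^{-1}\E u$. In particular $\theta^*=0$ when $u\sim\cN(0,I)$. The test compares the norm of the protocol's output with half of the value of $\norm{\theta^*}$ under the alternative. If the accuracy is below that threshold, the test errs with probability at most $0.2$.

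Let $\varphi$ be the standard Gaussian density. We use one fact from linear algebra. For any $t_0,\dots,t_s$, there is a polynomial $p$ with
\begin{equation}\label{eq:fix}
\int_{-1}^1x^jp(x)\,dx=t_j\quad(0\le j\le s),\qquad\sup_{[-1,1]}|p|\le C_s\max_j|t_j| .
\end{equation}

\paragraph{Part (b):}
Let $a=c\,\eps\sqrt\ell$ and $R=\sqrt\ell\ge1$. Let $m_j$ be the $j$-th moment of $\cN(0,1)$ minus that of $\cN(a,1)$. Then $m_0=0$ and $|m_j|=O_s(a)$. Apply \eqref{eq:fix} with $t_j=m_j/R^j$, which gives $\sup|p|=O_s(a/R)=O_s(c\eps)$. Let $A$ have density
\[
\varphi(x-a)+R^{-1}p(x/R)\ind{|x|\le R}.
\]
On $[-R,R]$ the first term is at least a constant times $\sqrt\eps$, so the density is nonnegative for small $\eps$. The law $A$ matches $s$ Gaussian moments and has finite $\chi^2$-divergence. If $c$ is small, it is within total variation distance $\eps/10$ of $\cN(a,1)$.

Given samples $Y_1,\dots,Y_m$, hand worker $j$ the covariates
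\[
u_{ji}=\frac{Y_j}{\sqrt n}+U_{ji}-\frac1n\sum_{i'}U_{ji'},\qquad i\le n,
\]
where the $U_{ji}$ are independent $\cN(0,I)$ vectors. If $Y_j\sim\cN(0,I)$, these covariates are i.i.d.\ $\cN(0,I)$. If $Y_j\sim\cN(av,I)$, they are i.i.d.\ $\cN(\mu,I)$ with $\mu=av/\sqrt n$, and
\[
\norm{\theta^*}=\frac{\norm\mu}{1+\norm\mu^2}\ge\frac a{2\sqrt n}.
\]
A sample of $P_v^A$ can be coupled with a sample of $\cN(av,I)$ so that they differ with probability at most $\eps/10$. The attack applies, and accuracy below $a/(4\sqrt n)$ yields the test.

\paragraph{Part (c):}
Let $\pi=q/(10N)$ and $R=c\,\pi^{-1/(2k)}$, with $c\le1$. Let $W$ take the values $1$ and $-2$ with probabilities in the ratio $2^{2k+1}:1$. Then $\E W^{2k+1}=0$ and $\E W\ge2/3$. Let $B$ be the law of $U-RW$, where $U\sim\cN(0,1)$ is independent of $W$. For $0\le j\le2k+1$, put
\[
t_j=\frac\pi{1-\pi}\big(\E U^j-\E(U-RW)^j\big).
\]
The term in $R^{2k+1}$ vanishes, so $|t_j|=O_k(\pi R+\pi R^{2k})=O_k(c)$. For small $c$, the polynomial in \eqref{eq:fix} satisfies $|p|\le0.1$ on $[-1,1]$.

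Let $A_0$ have density $\varphi(x)+p(x)\ind{|x|\le1}$. This density lies between $0$ and $2\varphi$. The second moment of $A_0$ lies in $[0.9,1.1]$, and its mean is $t_1\ge2\pi R/3$. Hence the instance $u\sim P_v^{A_0}$ belongs to $\mathcal P$ and has
\[
\norm{\theta^*}\ge\frac{\pi R}2=\frac c2\,\pi^{1-1/(2k)}.
\]

The law $A=(1-\pi)A_0+\pi B$ matches $2k+1$ Gaussian moments and has finite $\chi^2$-divergence. Distribute the $N$ given samples among the workers. Samples of $P_v^A$ arise from samples of $P_v^{A_0}$ by replacing each one independently with probability $\pi$. The expected number of affected workers is at most $\pi N=q/10$. The attack applies, and accuracy below $\frac c4\pi^{1-1/(2k)}$ yields the test. \qed

\end{document}
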